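# Non-local Optimization: The Exact Amount of Relaxation that Imposes Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The filtering theorem of Müller and Glasmachers asserts that a strongly convex function, disturbed by a function without low frequencies, has a strongly convex stochastic relaxation at all sufficiently large scales. We show that this needs a further hypothesis, and we characterize the disturbances for which it holds. We then determine how large the scale must be. For bounded disturbances, we find the worst-case threshold of Gaussian relaxations and the best threshold over all probability measures. Both are explicit in the dimension, the amplitude, the spectral gap and the permitted loss of convexity, with asymptotically exact constants. In dimension $n$, a gap of radius $\varepsilon$ is of no use to a Gaussian relaxation until its variance reaches $n/\varepsilon^2$. Asymptotically optimal measures mix a Gaussian with a band-limited density.

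**Keywords:** Global optimization · Stochastic relaxation · Gaussian smoothing · Spectral gap

## 1 Introduction

A function $f:\mathbb R^n\to\mathbb R$ with many local minima may become easy to minimize once it is averaged. A probability measure $\mu$ and a scale $\sigma>0$ define the **stochastic relaxation**
$$\theta\in\mathbb R^n\longmapsto \mathbb E_{\theta,\sigma}(f):=\int f(\theta+\sigma x)\,\mu(dx).$$
Following [MG21], we call $f$ ($m^*$-strongly) **$\mu$-weakly convex** if this function is ($m^*$-strongly) convex for all $\sigma$ above some threshold. This paper determines when such a threshold exists for disturbed convex functions, and what its worst-case value is.

**Algorithms.** Evolution strategies and random gradient-free methods [NS17] descend along a relaxation. Its scale must be large enough to remove the distracting minima. Yet a measure with mean square $\sigma^2$ per coordinate raises the value of $\frac m2\|x\|^2$ at the origin by $mn\sigma^2/2$. The smallest sufficient mean square therefore measures the cost of imposing convexity.

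**Motivation and Related Work.** Call $g$ *tempered* if $gs\in L^1$ for every Schwartz function $s$. Say that $g$ has *gap* $\varepsilon$ if its distributional Fourier transform vanishes on the open ball $U_\varepsilon:=U_\varepsilon(0)$. The filtering theorem [MG21, Theorem 5.2] considers tempered $r$ and $g$, where $r$ is $m$-strongly convex and $g$ has a gap. It asserts that $r+g$ is $m^*$-strongly weakly convex for every Schwartz probability density and every $m^*<m$. It gives no threshold. A corollary for cosine series with absolute coefficient sum at most $C$ gives the bound $O(C^{1/d})$ for every $d$.

Asymptotic convexity of Gaussian relaxations was studied earlier in [MM12]. The recent work [YPSQ26] bounds the region in which a smoothed objective is strongly convex. For convex Lipschitz functions, the dimension dependence of smoothing is known up to constants [DBW12].

In harmonic analysis, exponential decay of the heat flow on frequency-localized functions is standard, with unspecified constants [BCD11, Lemma 2.4]. The dual problem of approximating the Gaussian in $L^1$ by band-limited functions is solved on the line in [CLV13]. Vogt [Vog16] gives dimension-explicit $L^\infty$ bounds for semigroups whose generator has a spectral gap. We know of no earlier determination of the thresholds below.

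Let $|g|\le A$, let $g$ have gap $\varepsilon$, and put
$$\Lambda:=\frac{A\varepsilon^2}{m-m^*},\qquad \kappa:=\sqrt{\frac 8{\pi e}}.$$
We prove that, as $n+\Lambda\to\infty$, the worst-case Gaussian threshold $\sigma_{\rm G}$ and the best threshold $\sigma_{\rm opt}$ over all measures satisfy
$$\varepsilon^2\sigma_{\rm G}^2\sim\min\{\kappa\Lambda,T\},\qquad 
\varepsilon^2\sigma_{\rm opt}^2\sim\begin{cases}\kappa\Lambda,&\kappa\Lambda\le N_n/2,\\[2pt] N_n-\dfrac{N_n^2}{4\kappa\Lambda},&\kappa\Lambda\ge N_n/2.\end{cases}$$
Here $T\ge n$ solves $T-n-n\log(T/n)=2\log^+(2\Lambda/n)$. Further, $N_n:=4j_{n/2-1}^2/n\sim n$, where $j_\nu$ is the first positive zero of the Bessel function $J_\nu$. Both right-hand sides are also upper bounds for every $n$ and $\Lambda$.

**Outline.** Section 2 examines three disturbances and defines the thresholds. Section 3 gives the corrected filtering theorem together with its converse. Section 4 shows that a gap hardly restricts a bounded function on balls of radius below $n/\varepsilon$. Sections 5 and 6 establish the two threshold formulas.

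## 2 Disturbing an Optimization Problem

We write $\hat\varphi(\xi)=\int\varphi(x)e^{-i\langle x,\xi\rangle}dx$ and denote Schwartz space by $\mathcal S$. Matrices carry the operator norm. Let
$$\mathcal B:=\{F\in\mathcal S:\hat F\in C_c^\infty(U_1)\}.$$
A tempered $g$ has gap $1$ exactly if $\int gF=0$ for all $F\in\mathcal B$.

The following example displays the effects of amplitude, growth and dimension.

**Example 2.1.** Let $\mu=\mathcal N(0,I)$.

1. *Amplitude.* Let $g=A\cos\langle\xi,\cdot\rangle$ with $\|\xi\|=\varepsilon$. The Hessian of its relaxation has maximal norm $A\varepsilon^2e^{-\varepsilon^2\sigma^2/2}$. This suggests the threshold $\varepsilon^2\sigma^2=2\log\Lambda$ in every dimension.

2. *Growth.* The function $g(x)=x_1\cos x_1$ is tempered and has gap $1$. Its relaxation is $e^{-\sigma^2/2}(\theta_1\cos\theta_1-\sigma^2\sin\theta_1)$. At $\theta_1=2\pi\ell$, $\ell\in\mathbb N$, we get
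$$\partial_{\theta_1}^2\,\mathbb E_{\theta,\sigma}(\|\cdot\|^2+g)=2-2\pi\ell\,e^{-\sigma^2/2}.$$
Thus no scale gives a convex relaxation, and the filtering theorem is false as stated. The step that fails is the uniformity in $y$ in [MG21, Lemma 5.2]: the derivatives of $e^{i\langle y,\cdot\rangle}$ are unbounded in $y$.

3. *Dimension.* Let $n\ge2$, $\nu:=n-2$ and $g(x):=J_\nu(\|x\|)$, so that $|g|\le1$. We claim that $g$ has gap $1$.

   For $F\in\mathcal B$, the function $\phi(t):=\int_{S^{n-1}}F(t\omega)\,d\omega$ is even and entire. By the Paley–Wiener theorem, $|\phi(t)|\le C_\ell(1+|t|)^{-\ell}e^{|\operatorname{Im}t|}$ for every $\ell$.

   Let $H_\nu^{(1)},H_\nu^{(2)}$ be the Hankel functions. Then $t^{\nu+1}H^{(1)}_\nu(t)$ is holomorphic in the upper half-plane and continuous on its closure. It is $O(|t|^{\nu+1/2}e^{-\operatorname{Im}t})$ at infinity, and its value at $-t<0$ is $t^{\nu+1}H_\nu^{(2)}(t)$ [DLMF, §§10.7, 10.11, 10.17]. Hence
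$$\begin{aligned}0&=\int_{\mathbb R}t^{\nu+1}H^{(1)}_\nu(t)\phi(t)\,dt&&\text{(Cauchy's theorem)}\\&=2\int_0^\infty t^{n-1}J_\nu(t)\phi(t)\,dt=2\int gF&&(H^{(1)}_\nu+H^{(2)}_\nu=2J_\nu).\end{aligned}$$
   This proves the claim. Weber's integral $\int_0^\infty J_\nu(t)t^{\nu+1}e^{-t^2/(2s)}dt=s^{\nu+1}e^{-s/2}$ [DLMF, §10.22] now gives
$$\mathbb E_{0,\sqrt s}(g)=B(s):=\frac{(s/2)^{n/2-1}e^{-s/2}}{\Gamma(n/2)}.\tag{1}$$
   Despite the gap, this value increases until $s=n-2$.

We now fix the quantities to be determined.

**Definition 2.1 (Thresholds).** Let $A,\varepsilon,\eta>0$. Let $\mathcal G(A,\varepsilon)$ be the set of Borel functions $g:\mathbb R^n\to[-A,A]$ with gap $\varepsilon$. A probability measure $\mu$ is **filtering** if
$$\theta\longmapsto\int g(\theta+x)\,\mu(dx)+\tfrac\eta2\|\theta\|^2$$
is convex for every $g\in\mathcal G(A,\varepsilon)$. With $v(\mu):=\frac1n\int\|x\|^2\mu(dx)$, set
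$$\sigma_{\rm G}^2:=\inf\{s>0:\mathcal N(0,sI)\text{ is filtering}\},\qquad\sigma_{\rm opt}^2:=\inf\{v(\mu):\mu\text{ is filtering}\}.$$

**Remark 2.1.** We will use three elementary facts.

- *Meaning.* Let $\eta=m-m^*$. Averaging translates preserves $m$-strong convexity. So a filtering measure makes $r+g$ $m^*$-strongly convex for every $g\in\mathcal G(A,\varepsilon)$ and every $m$-strongly convex $r$ whose relaxation exists. If $v(\mu)<\infty$, the choice $r=\frac m2\|\cdot\|^2$ gives the converse.
- *Monotonicity.* If $\mu$ is filtering, so is its dilate by any $\sigma\ge1$. Indeed, $g(\sigma\,\cdot)\in\mathcal G(A,\varepsilon)$ and $\mathbb E_{\theta,\sigma}(g)=\mathbb E_{\theta/\sigma,1}(g(\sigma\,\cdot))$.
- *Scaling.* Put $\Lambda:=A\varepsilon^2/\eta$. The law of $Z$ is filtering for $(A,\varepsilon,\eta)$ exactly if the law of $\varepsilon Z$ is filtering for $(1,1,1/\Lambda)$. All proofs in Sections 5 and 6 use this normalization.

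## 3 The Range of Filtering

The second disturbance of Example 2.1 remains unbounded after mollification. We show that this is the only obstruction. We need two classical results.

- For a distribution $u$, the convolution $u*\varphi$ is bounded for every $\varphi\in C_c^\infty$ if and only if $u$ is a finite sum of derivatives of bounded functions [Sch66, Ch. VI, §8].
- Every element of $C_c^\infty(\mathbb R^n)$ is a finite sum of convolutions of two such elements [DM78].

**Theorem 3.1 (Exact Filtering).** *For a tempered $g:\mathbb R^n\to\mathbb R$, consider the following statements.*

- *(a) $g*\varphi$ is bounded for every $\varphi\in C_c^\infty$.*
- *(b) $g*\varphi$ is Lipschitz for every $\varphi\in C_c^\infty$.*
- *(c) For every tempered $m$-strongly convex $r$, every $m^*<m$ and every Schwartz probability density, $r+g$ is $m^*$-strongly weakly convex.*
- *(d) $\|\cdot\|^2+g$ is weakly convex for every Schwartz probability density.*

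*Then (a) ⇒ (b) ⇒ (c) ⇒ (d), without any spectral assumption. If $g$ has a gap, all four are equivalent.*

*Proof.* Let $P\subset\mathcal S$ be the set of Schwartz probability densities, and let $k_\sigma:=\sigma^{-n}k(\cdot/\sigma)$. Since $P$ is invariant under reflection, we may write the relaxations of $g$ as $g*k_\sigma$.

The implication (a) ⇒ (b) follows from $\partial_j(g*\varphi)=g*\partial_j\varphi$, and (c) ⇒ (d) is immediate.

Under (b), each $\partial_jg$ is a finite sum $\sum_\alpha\partial^\alpha g_{j,\alpha}$ with bounded $g_{j,\alpha}$. Thus
$$\|\partial_i\partial_j(g*k_\sigma)\|_\infty\le\sum_\alpha\sigma^{-1-|\alpha|}\|g_{j,\alpha}\|_\infty\|\partial_i\partial^\alpha k\|_1\longrightarrow0.$$
The relaxation of $r$ is $m$-strongly convex, so (c) follows.

Now assume (d), and let $g$ have gap $\varepsilon$.

*Step 1.* The sets $P_\ell:=\{k\in P:\Delta g*k_\ell\ge-2n\}$, $\ell\in\mathbb N$, are closed, and by (d) they cover $P$. As $P$ is closed in the Fréchet space $\mathcal S$, Baire's theorem shows that some $P_\ell$ has interior in $P$. Dilation by $\ell$ is a homeomorphism of $P$ that maps $P_\ell$ onto $P_1$. So $P_1$ has an interior point $k^0$.

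For every $k\in P$, we then have $(1-t)k^0+tk\in P_1$ for small $t>0$. Hence the linear span of $P_1$ contains $P$, and therefore contains $C_c^\infty$.

*Step 2.* Let $k\in P_1$ and $\psi\in C_c^\infty$. Pick $w_0$ with $\hat w_0\in C_c^\infty(U_{\varepsilon/2})$ and $w_0(0)\ne0$. For large $R$ and $C$, the function $w:=C|w_0(\cdot/R)|^2$ dominates $|\psi|$, and $\hat w\in C_c^\infty(U_\varepsilon)$. Since $H:=\Delta g*k+2n$ is non-negative, the gap gives
$$|H*\psi|\le H*w=2n\int w.$$
So $\Delta g*k*\psi$ is bounded. By Step 1, the same holds for every $k\in C_c^\infty$. The two classical results now show that $\Delta g$ is a finite sum of derivatives of bounded functions.

*Step 3.* Let $\varphi\in C_c^\infty$, and let $\chi\in C_c^\infty(U_\varepsilon)$ equal $1$ near $0$. Define $\rho\in\mathcal S$ by $\hat\rho=-(1-\chi)\hat\varphi/\|\xi\|^2$. Then $g*\varphi=\Delta g*\rho$, which is bounded by Step 2. ∎

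Every disturbance with a gap that satisfies (c) thus becomes bounded after an arbitrarily slight mollification. We therefore turn to the thresholds for $\mathcal G(A,\varepsilon)$.

## 4 Hiding a Disturbance

Our lower bounds require disturbances that have a gap and a prescribed shape on a large ball. By duality, this is a question about the $L^1$-concentration of band-limited functions, a subject studied in [DL92, HL22]. The related problem of point evaluation in high dimension is treated in [Gor26]. A similar exclusion of mass from a ball appears, for Fourier eigenfunctions, in recent work on the Cohn–Elkies linear program. Our pointwise estimate is modelled on Kapteyn's inequality for Bessel functions [DLMF, §10.14].

**Lemma 4.1 (Concentration).** *Let $d:=n-1\ge1$ and $0<\rho<1$. Every $F\in\mathcal B$ satisfies*
$$\int_{\|x\|\le\rho d}|F|\le\beta\|F\|_1,\qquad\beta:=n\exp\big(-\tfrac d3(1-\rho^2)^{3/2}\big).$$

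*Proof.* Fix a unit vector $\omega$ and let $G(t):=t^dF(t\omega)$. This is a Schwartz function on $\mathbb R$ with Fourier transform supported in $[-1,1]$. By Fourier inversion, it is entire and
$$|G(z)|\le Me^{|\operatorname{Im}z|},\qquad M:=\|G\|_{L^1(\mathbb R)}/\pi.$$
For $|w|<1$, put $z(w):=\frac{2dw}{1+w^2}$ and $y(w):=d\,\frac{1-w^2}{1+w^2}$. Then
$$\operatorname{Re}y(w)=\frac{d(1-|w|^2)(1+|w|^2)}{|1+w^2|^2}\ge\frac{2d(1-|w|^2)\,|\operatorname{Im}w|}{|1+w^2|^2}=|\operatorname{Im}z(w)|.$$
Hence $G(z(w))e^{-y(w)}$ is holomorphic and bounded by $M$ on the unit disc. It vanishes to order at least $d$ at $0$. By the Schwarz lemma, it is bounded by $M|w|^d$.

Let $t$ be real with $0<|t|\le\rho d$, and put $q:=\sqrt{1-t^2/d^2}$. Then $t=z(w)$ for a real $w$ with $y(w)=dq$ and $|w|=\sqrt{(1-q)/(1+q)}=e^{-\operatorname{artanh}q}$. Therefore
$$|G(t)|\le Me^{d(q-\operatorname{artanh}q)}\le Me^{-dq^3/3}.$$
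It follows that $\int_{-\rho d}^{\rho d}|G|\le\beta\int_{\mathbb R}|G|$. Integrating over $\omega$ gives the claim in polar coordinates. ∎

We also use a kernel of de la Vallée Poussin type. Let $D_R(x):=\int_{U_R}e^{i\langle x,\xi\rangle}d\xi$ and
$$V:=\frac{D_{n+1}D_n}{(2\pi)^n\operatorname{vol}(U_n)}.$$
This function is real and even, and $\hat V=\mathbf 1_{U_{n+1}}*\mathbf 1_{U_n}/\operatorname{vol}(U_n)$ equals $1$ on $U_1$. For a unit vector $\omega$, Plancherel's theorem gives $\|\partial_\omega^jD_R\|_2^2\le R^{2j}(2\pi)^n\operatorname{vol}(U_R)$. The product rule and the Cauchy–Schwarz inequality then yield
$$\|\partial_\omega^jV\|_1\le(2n+1)^j(1+1/n)^{n/2}\le2(2n+1)^j\qquad(j\ge0).\tag{2}$$

**Theorem 4.1 (Hiding).** *For every $\rho\in(0,1)$ there is $c>0$ such that the following holds for all large $n$. Let $h:\mathbb R^n\to[-1,1]$ be Borel and vanish outside $U_{\rho n}$. Then there is a smooth real function $b$ with bounded derivatives such that*

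- *$h-b$ has gap $1$, and*
- *$|b|\le e^{-cn}$ and $\|\nabla^2b\|\le e^{-cn}$ everywhere.*

*In particular, $(h-b)/(1+e^{-cn})\in\mathcal G(1,1)$.*

*Proof.* Apply Lemma 4.1 with $(1+\rho)/2$ in place of $\rho$. For large $n$, the functional $F\mapsto\int hF$ has norm at most $\beta$ on the real elements of $\mathcal B\subset L^1$. By the Hahn–Banach theorem, there is a real $b_0$ with $\|b_0\|_\infty\le\beta$ and $\int b_0F=\int hF$ for these $F$. This identity extends to all of $\mathcal B$, which is closed under conjugation.

Set $b:=b_0*V$. For $F\in\mathcal B$ we have $V*F=F$, so $\int bF=\int hF$. By (2), both $|b|$ and $\|\nabla^2b\|$ are at most $2(2n+1)^2\beta$, which is exponentially small in $n$. ∎

## 5 Gaussian Relaxations

Let $\gamma_s(x):=(2\pi s)^{-n/2}e^{-\|x\|^2/(2s)}$. The worst curvature that survives at variance $s$ is
$$K_n(s):=\sup\{\|\nabla^2(g*\gamma_s)(\theta)\|:g\in\mathcal G(1,1),\ \theta\in\mathbb R^n\}.$$
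Since $\mathcal G(1,1)=-\mathcal G(1,1)$, the measure $\mathcal N(0,sI)$ is filtering exactly if $K_n(s)\le1/\Lambda$. We compare $K_n$ with the decreasing function
$$Q_n(s):=(s/n)^{n/2}e^{-(s-n)/2},\qquad s\ge n,$$
which is the Chernoff bound for the upper tail of the $\chi^2_n$ distribution. The proof uses the Phragmén–Lindelöf principle in complex time, a technique from heat kernel theory [CS08, Vog16].

**Theorem 5.1 (Cutoff).** *The function $K_n$ has the following properties.*

- *(Before the Cutoff) We have $sK_n(s)\le\kappa$ for all $n$ and $s$. For each $\tau\in(0,1)$,*
$$\lim_{n\to\infty}\ \inf_{0<s\le\tau n}sK_n(s)=\kappa.$$
- *(After the Cutoff) For all $s\ge n\ge1$,*
$$\frac{Q_n(s)}{2ns^2}\le K_n(s)\le\frac{2Q_n(s)}n.\tag{3}$$

*Proof.* Let $X\sim\mathcal N(0,I)$ and let $\omega$ be a unit vector. We have
$$\partial_\omega^2\gamma_s=\Big(\frac{\langle x,\omega\rangle^2}{s^2}-\frac1s\Big)\gamma_s.\tag{4}$$

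*(Before the Cutoff)* By (4), $\|\partial_\omega^2\gamma_s\|_1=\mathbb E|X_1^2-1|/s=\kappa/s$. This gives the upper bound, which does not use the gap.

For the lower bound, pick $\rho\in(\sqrt\tau,1)$ and let $h(x):=\operatorname{sgn}(x_1^2-s)\mathbf 1_{U_{\rho n}}(x)$. For $s\le\tau n$,
$$s\,\partial_1^2(h*\gamma_s)(0)\ge\mathbb E\big[\,|X_1^2-1|\,\mathbf 1\{\|X\|^2<\rho^2n/\tau\}\big].$$
The right side tends to $\kappa$ by the law of large numbers and the Cauchy–Schwarz inequality. The correction $b$ from Theorem 4.1 satisfies $s|\partial_1^2(b*\gamma_s)|\le\kappa e^{-cn}$. Testing with $(h-b)/(1+e^{-cn})$ proves the limit.

*(After the Cutoff, Upper Bound)* By translation invariance, we may take $\theta=0$. For $g\in\mathcal G(1,1)$, the function $u(z):=\int g\,\partial_\omega^2\gamma_z$ is holomorphic on $\operatorname{Re}z>0$. With $q:=|z|^2/\operatorname{Re}z$, we have $|\gamma_z|=(|z|/\operatorname{Re}z)^{n/2}\gamma_q$. Hence (4) gives
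$$|u(z)|\le\Big(\frac q{|z|^2}+\frac1{|z|}\Big)\Big(\frac{|z|}{\operatorname{Re}z}\Big)^{n/2}\le\frac2{\operatorname{Re}z}\Big(\frac{|z|}{\operatorname{Re}z}\Big)^{n/2}.\tag{5}$$

Fix $\alpha\in(0,1)$. Choose a smooth $\chi$ that vanishes for $\|\xi\|^2\le\alpha$ and equals $1$ on a neighborhood of $\{\|\xi\|\ge1\}$. Because of the gap,
$$u(z)=-(2\pi)^{-n}\big\langle\hat g,\ \chi(\xi)\langle\xi,\omega\rangle^2e^{-z\|\xi\|^2/2}\big\rangle.$$
On $\operatorname{Re}z\ge n$, each Schwartz seminorm of this test function is at most a polynomial in $|z|$ times $e^{-\alpha\operatorname{Re}z/2}$. As $\hat g$ is a tempered distribution, the function
$$\Phi(z):=u(z)\,(z/n)^{-n/2}\,e^{\alpha(z-n)/2}$$
grows at most polynomially on that half-plane. By (5), $|\Phi|\le2/n$ on its boundary. The Phragmén–Lindelöf principle gives $|\Phi|\le2/n$ throughout. Now take $z=s$ and let $\alpha\uparrow1$.

*(After the Cutoff, Lower Bound)* For $n=1$, the cosine gives $K_1(s)\ge e^{-s/2}=Q_1(s)/\sqrt{es}$, which suffices.

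For $n\ge2$, take the Bessel disturbance of Example 2.1. By the heat equation and (1), the Laplacian of its relaxation at $0$ is $2B'(s)$. Stirling's bound gives $\Gamma(n/2)\le3(n/2)^{n/2}e^{-n/2}$. Therefore
$$\begin{aligned}K_n(s)&\ge\frac{|2B'(s)|}n&&\text{(trace of the Hessian)}\\&=\frac{s-n+2}{ns}\,B(s)&&\text{(equation (1))}\\&\ge\frac2{ns}\cdot\frac{2Q_n(s)}{3s}&&(s\ge n\text{ and Stirling's bound}).\end{aligned}$$
This proves (3). ∎

**Theorem 5.2 (Gaussian Threshold).** *Define $T\ge n$ by $Q_n(T)=\min\{1,n/(2\Lambda)\}$, and let $S:=\min\{\kappa\Lambda,T\}$. Then $\varepsilon^2\sigma_{\rm G}^2\le S$ for all $n$ and $\Lambda$, and*
$$\varepsilon^2\sigma_{\rm G}^2/S\longrightarrow1\qquad\text{as }n+\Lambda\to\infty.$$

*Proof.* By Theorem 5.1, both $K_n(\kappa\Lambda)$ and $K_n(T)$ are at most $1/\Lambda$. This is the upper bound.

Fix $\delta>0$ and a sequence with $n+\Lambda\to\infty$. Then $T\to\infty$, since a bound on $T$ bounds both $n$ and $\Lambda$. By monotonicity, it suffices to find, eventually, some $s\ge S/(1+\delta)^3$ with $\Lambda K_n(s)>1$. Passing to subsequences, we distinguish two cases.

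- *Case $S\le(1+\delta)^2n$.* Here $n\to\infty$, because bounded $n$ would force $S\to\infty$. Take $s:=S/(1+\delta)^3\le n/(1+\delta)$. Theorem 5.1 and $S\le\kappa\Lambda$ give
$$\Lambda K_n(s)\ge\Lambda(\kappa-o(1))/s\ge(1+\delta)^3-o(1).$$

- *Case $S>(1+\delta)^2n$.* Here $Q_n(T)=n/(2\Lambda)$. Take $s:=T/(1+\delta)>(1+\delta)n$. On $[s,T]$, we have $-(\log Q_n)'(y)=\frac12(1-n/y)\ge\frac\delta{2(1+\delta)}$. Thus $Q_n(s)\ge e^{cT}Q_n(T)$ with $c:=\frac{\delta^2}{2(1+\delta)^2}$. By (3),
$$\Lambda K_n(s)\ge\frac{e^{cT}}{4T^2}\longrightarrow\infty.$$

In both cases $\Lambda K_n(s)>1$ eventually. ∎

**Corollary 5.2.1 (Explicit Filtering).** *Let $r$ be tempered and $m$-strongly convex, let $g\in\mathcal G(A,\varepsilon)$, and let $\eta=m-m^*>0$. Put $L:=\log^+(2\Lambda/n)$. The Gaussian relaxation of $r+g$ is $m^*$-strongly convex whenever*
$$\varepsilon^2\sigma^2\ge\min\{\kappa\Lambda,\ n+2\sqrt{nL}+2L\}.$$
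*Moreover, as $n\to\infty$,*
$$\varepsilon^2\sigma_{\rm G}^2\sim\begin{cases}\kappa\Lambda&\text{if }\kappa\Lambda\le n,\\ n&\text{if }\kappa\Lambda\ge n\text{ and }\log\Lambda=o(n),\\2\log\Lambda&\text{if }(\log\Lambda)/n\to\infty.\end{cases}$$

*Proof.* The equation for $T$ reads $T-n-n\log(T/n)=2L$, so $T\ge n+2L$. Applying $1+2t+2t^2\le e^{2t}$ with $t=\sqrt{L/n}$ gives $T\le n+2\sqrt{nL}+2L$. Both claims follow from Theorem 5.2, the first line of its proof, and Remark 2.1. ∎

A single cosine therefore predicts the threshold correctly only in the last regime.

## 6 Optimal Relaxations

A density in $\mathcal B$ removes every disturbance with gap $1$ completely. The cost of complete removal is known. If the characteristic function of a probability density vanishes outside the unit ball, then its second moment is at least $4j_{n/2-1}^2=nN_n$, and this bound is sharp [EGR04]. We now determine how much can be saved by allowing the loss $\eta$. For $a,N>0$, let
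$$W(a,N):=\max_{0\le s\le N/2}\Big(2s-\frac{s^2}a\Big)=\begin{cases}a,&a\le N/2,\\N-N^2/(4a),&a\ge N/2.\end{cases}$$
This function is non-decreasing in both arguments, homogeneous of degree one, and at most $N$.

**Theorem 6.1 (Optimal Threshold).** *For all $n$ and $\Lambda$, we have $\varepsilon^2\sigma_{\rm opt}^2\le W(\kappa\Lambda,N_n)$. This holds even if the infimum is restricted to mixtures of a Gaussian and a band-limited Schwartz density. Moreover,*
$$\varepsilon^2\sigma_{\rm opt}^2/W(\kappa\Lambda,N_n)\longrightarrow1\qquad\text{as }n+\Lambda\to\infty.$$

*Proof.* Write $a:=\kappa\Lambda$.

*(Upper Bound)* Let $u\in C_c^\infty(U_{1/2})$ with $\|u\|_2=1$. Then $k:=(2\pi)^{-n}|\hat u|^2$ is a probability density in $\mathcal B$, and $\int\|x\|^2k=\int\|\nabla u\|^2$. The infimum of this quantity over $u$ is the first Dirichlet eigenvalue of $U_{1/2}$, which is $nN_n$.

Put $s:=\min\{a,N_n/2\}$, and let $\mu$ have the density
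$$\tfrac sa\,\gamma_s+\big(1-\tfrac sa\big)k.$$
The second part annihilates $\mathcal G(1,1)$. The first leaves a Hessian of norm at most $\frac sa\cdot\frac\kappa s=\frac1\Lambda$. So $\mu$ is filtering. The infimum of $v(\mu)$ over $u$ is $s^2/a+(1-s/a)N_n=W(a,N_n)$.

For the lower bound, we may pass to subsequences and assume that either $n$ is fixed or $n\to\infty$.

*(Fixed Dimension)* Here $\Lambda\to\infty$. Choose filtering measures $\mu_\Lambda$ with $v(\mu_\Lambda)\le\sigma_{\rm opt}^2+1/\Lambda$. Their second moments are bounded. Hence a subsequence converges weakly to a probability measure $\mu$ with $v(\mu)\le\liminf v(\mu_\Lambda)$.

Testing with $\cos\langle\xi,\cdot\rangle$ shows that $\|\xi\|^2|\hat\mu_\Lambda(\xi)|\le1/\Lambda$ for $\|\xi\|\ge1$. So $\hat\mu$ vanishes outside the unit ball, and in particular $\mu$ has a density. By [EGR04], $v(\mu)\ge N_n\ge W(a,N_n)$.

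*(Growing Dimension)* Since $j_\nu/\nu\to1$, we have $N_n/n\to1$. By homogeneity and monotonicity, $W(a,N_n)/W(a,n)\to1$ uniformly in $a$. Now put $s:=\min\{a,n/2\}$, so that $W(a,n)=s(2-s/a)$ with $2-s/a\ge1$. It suffices to prove, for each $\delta\in(0,1/2)$, that
$$v(\mu)/s\ge2-s/a-3\delta-o(1),\tag{6}$$
uniformly in $\Lambda$ and in the filtering measure $\mu$. We do so by constructing one disturbance that works against all rotation invariant measures.

*Step 1: a profile.* Choose a smooth even $p:\mathbb R\to[-1,1]$ that is non-increasing on $[0,\infty)$, is constant outside a compact set, and has $p''(0)<0$. With $X_1\sim\mathcal N(0,1)$, put
$$\psi(\alpha):=-\mathbb E\,p''(\alpha X_1),\qquad\alpha\in[0,1].$$
Integration by parts gives $\psi(\alpha)=-\mathbb E[X_1p'(\alpha X_1)]/\alpha>0$ for $\alpha>0$. Also $\psi(0)>0$, so $\min\psi>0$. A second integration by parts gives $\psi(1)=\mathbb E[(1-X_1^2)p(X_1)]\le\kappa$. Taking $p$ close to $\operatorname{sgn}(1-t^2)$, we arrange that $\psi(1)>(1-\delta)\kappa$.

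Let $y_0:=(\min\psi)/(4\kappa)\le1/4$. Choose $0<\zeta\le\min\{y_0,\delta\}$ so small that $\psi(\sqrt{y/(y+\zeta)})\ge(1-\delta)\kappa$ for all $y\ge y_0$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,2-2\delta]$ and equal to $0$ on $[2-\delta,\infty)$. Define
$$H(t,y):=\chi(y)\,p\Big(\frac t{\sqrt{y+\zeta}}\Big),\qquad D(y):=\frac{\chi(y)}{y+\zeta}\,\psi\Big(\sqrt{\frac y{y+\zeta}}\Big).$$
These functions depend only on $\delta$, and all derivatives of $H$ are bounded on $\mathbb R\times[0,\infty)$. We claim that
$$y+D(y)/\kappa\ge2-3\delta\qquad(y\ge0).\tag{7}$$
For $y\le y_0$, we have $D(y)/\kappa\ge(\min\psi)/(2y_0\kappa)=2$. For $y_0\le y\le2-2\delta$, the left side of (7) is at least
$$y+\frac{1-\delta}{y+\zeta}\ge2\sqrt{1-\delta}-\zeta\ge2-3\delta.$$
For larger $y$, the claim follows from $D\ge0$.

*Step 2: the disturbance.* Let $h(x):=H(t,y)$, where $t:=x_1/\sqrt s$ and $y:=\|x\|^2/(ns)$. Then $|h|\le1$. Since $s\le n/2$, the function $h$ vanishes outside $U_{\rho n}$ for $\rho:=\sqrt{1-\delta/2}$. On its support, $t^2\le ny\le2n$. The chain rule therefore gives, uniformly in $x$ and $s$,
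$$s\,\partial_1^2h=H_{tt}+\frac{4t}nH_{ty}+\frac{4t^2}{n^2}H_{yy}+\frac2nH_y=H_{tt}+O(n^{-1/2}).\tag{8}$$

*Step 3: averaging.* Averaging $\mu$ over the orthogonal group preserves both $v(\mu)$ and the filtering property. So we may assume that $\mu$ is the law of $Z=\sqrt{nsY}\,\omega$, where $\omega$ is uniform on the unit sphere and independent of $Y\ge0$. Then $v(\mu)=s\,\mathbb EY$. At $x=Z$, we have $y=Y$ and $t=\sqrt Y\sqrt n\,\omega_1$.

Realize $\omega$ as $X/\|X\|$ with $X\sim\mathcal N(0,I)$. Then
$$\mathbb E|\sqrt n\,\omega_1-X_1|=\mathbb E|\omega_1|\cdot\mathbb E\big|\sqrt n-\|X\|\big|\longrightarrow0.$$
Since $p''$ is Lipschitz, conditioning on $Y$ in (8) yields
$$-s\,\mathbb E\,\partial_1^2h(Z)=\mathbb ED(Y)+o(1),\tag{9}$$
uniformly in $s$ and in the law of $Y$.

*Step 4: the filtering property.* Take $b$ from Theorem 4.1. The function $g:=(h-b)/(1+e^{-cn})$ belongs to $\mathcal G(1,1)$ and has bounded derivatives. Hence $\mathbb E\,\partial_1^2g(Z)\ge-1/\Lambda$, which implies
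$$-\mathbb E\,\partial_1^2h(Z)\le(1+e^{-cn})/\Lambda+e^{-cn}.$$
Multiply by $s$ and use $s/\Lambda\le\kappa$ and $s\le n$. With (9), we obtain $\mathbb ED(Y)\le s/\Lambda+o(1)$. Finally,
$$\begin{aligned}v(\mu)/s=\mathbb EY&\ge2-3\delta-\mathbb ED(Y)/\kappa&&\text{(inequality (7))}\\&\ge2-3\delta-s/a-o(1)&&(a=\kappa\Lambda).\end{aligned}$$
This is (6). ∎

Dividing the two threshold formulas shows when the Gaussian is the right choice.

**Corollary 6.1.1 (Cost of the Gaussian).** *Let $n\to\infty$ and $\kappa\Lambda/n\to\ell\in[0,\infty)$. Then*
$$\frac{\sigma_{\rm G}^2}{\sigma_{\rm opt}^2}\longrightarrow\begin{cases}1,&\ell\le1/2,\\[2pt]\dfrac{\min\{\ell,1\}}{1-1/(4\ell)},&\ell>1/2.\end{cases}$$
*The largest of these limits is $4/3$, at $\ell=1$. If instead $(\log\Lambda)/n\to\infty$, the ratio tends to infinity.*

Müller and Glasmachers ask whether convexity results persist for measures supported on Lebesgue null sets. For guarantees that are uniform over $\mathcal G(A,\varepsilon)$, they do not.

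**Remark 6.1 (Null Sets).** Every filtering measure $\mu$ has a Lebesgue density. To see this, let $\varphi\in C_c^\infty$ be real. By (2), the function $g:=\varphi-\varphi*V$ satisfies $|g|\le3\|\varphi\|_\infty$, and it has gap $1$. The filtering property, applied to multiples of $\pm g$, gives $|\int\Delta g\,d\mu|\le3n\|\varphi\|_\infty/\Lambda$. Using (2) again, we get $|\int\Delta\varphi\,d\mu|\le C\|\varphi\|_\infty$. So $\mu-\Delta\mu$ is a finite signed measure. The measure $\mu$ is its convolution with the integrable function whose Fourier transform is $(1+\|\xi\|^2)^{-1}$, and thus has a density.

## 7 Conclusion

A disturbance with a spectral gap satisfies the conclusion of the filtering theorem precisely when its mollifications are bounded. For bounded disturbances a threshold exists even without a gap, and the role of the gap is to lower it. In high dimension, the gap begins to help at $\kappa\Lambda\approx n$ for Gaussians, and already at $\kappa\Lambda\approx n/2$ for optimal measures. We determined both thresholds up to a factor $1+o(1)$, uniformly as $n+\Lambda\to\infty$.

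**Future Work.** The exact thresholds for fixed $n$ and $\Lambda$ remain open, as does the correct polynomial factor in (3). It would also be useful to know whether the mixtures of Theorem 6.1 keep their advantage once the variance of sampled gradients is taken into account.

## References

- [BCD11] H. Bahouri, J.-Y. Chemin, R. Danchin. *Fourier Analysis and Nonlinear Partial Differential Equations.* Springer, 2011.
- [CLV13] E. Carneiro, F. Littmann, J. D. Vaaler. Gaussian subordination for the Beurling–Selberg extremal problem. *Trans. Amer. Math. Soc.* 365 (2013), 3493–3534.
- [CS08] T. Coulhon, A. Sikora. Gaussian heat kernel upper bounds via the Phragmén–Lindelöf theorem. *Proc. London Math. Soc.* 96 (2008).
- [DBW12] J. C. Duchi, P. L. Bartlett, M. J. Wainwright. Randomized smoothing for stochastic optimization. *SIAM J. Optim.* 22 (2012).
- [DL92] D. L. Donoho, B. F. Logan. Signal recovery and the large sieve. *SIAM J. Appl. Math.* 52 (1992).
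- [DLMF] *NIST Digital Library of Mathematical Functions*, Chapter 10.
- [DM78] J. Dixmier, P. Malliavin. Factorisations de fonctions et de vecteurs indéfiniment différentiables. *Bull. Sci. Math.* 102 (1978).
- [EGR04] W. Ehm, T. Gneiting, D. Richards. Convolution roots of radial positive definite functions with compact support. *Trans. Amer. Math. Soc.* 356 (2004), 4655–4685.
- [Gor26] D. V. Gorbachev. Exact asymptotics of the multidimensional Nikolskii constant. arXiv:2609.06240.
- [HL22] S. Husain, F. Littmann. Concentration inequalities for Paley–Wiener spaces. arXiv:2210.10029.
- [MG21] N. Müller, T. Glasmachers. Non-local optimization: imposing structure on optimization problems by relaxation. arXiv:2011.06064, version of July 2021.
- [MM12] H. Mobahi, Y. Ma. Gaussian smoothing and asymptotic convexity. Technical report, University of Illinois, 2012.
- [NS17] Y. Nesterov, V. Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.* 17 (2017).
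- [Sch66] L. Schwartz. *Théorie des distributions.* Hermann, 1966.
- [Vog16] H. Vogt. $L_\infty$-estimates for the torsion function and $L_\infty$-growth of semigroups satisfying Gaussian bounds. arXiv:1611.03676.
- [YPSQ26] Z. Yi, C. Pan, G. Shi, G. Qu. Global convergence of sampling-based nonconvex optimization through diffusion-style smoothing. arXiv:2605.16520.
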